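# Recovering Nonconvex Domains by Semidefinite Facial Reduction: A Threshold in the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite facial reduction unfolding (SFU) replaces $n$ data points by $q$ rigid clusters, links mutually nearest extreme points of their convex hulls, and maximizes the variance. It was proposed as a fast form of maximum variance unfolding (MVU), which can distort nonconvex domains. We ask whether the two methods have the same large-sample limit. For nondegenerate Voronoi clusters in dimension $d\ge2$, the answer changes at $q\asymp n^{d/(d+1)}$. With fewer clusters, every feasible point of SFU converges to the true configuration, on every connected Lipschitz domain. With more clusters, deleting $o(q)$ links makes SFU converge to MVU. The value $q\approx\sqrt n$ reported in practice lies in the first regime.

**Keywords:** manifold learning, semidefinite programming, rigidity, random polytopes

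## 1. Introduction

Maximum variance unfolding (Weinberger and Saul, 2004) computes an embedding by semidefinite programming (SDP). Its version with inequality constraints recovers manifolds that are isometric to convex domains (Paprotny and Garcke, 2012; Arias-Castro and Pelletier, 2013; Arias-Castro et al., 2020). Arias-Castro and Pelletier (2013) also showed that it fails on some simple nonconvex domains.

Alipanahi et al. (2012) introduced SFU to make such programs small. They keep whole clusters rigid and apply the facial reduction of Krislock and Wolkowicz (2010). Their reduction is exact for the clustered program. However, we know of no analysis of what that program estimates.

One might expect the same limit as for MVU. The clusters shrink to points, they share no points, and they are held together only by upper bounds on the edges of a matching. In this paper we show that the limit depends on the number of clusters.

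1. If $q=o(n^{d/(d+1)})$, the constraints alone recover the domain, whether or not it is convex. For flat clusters the uniform error is $O(q^{1+1/d}/n+q^{-1/d}\log^{2d}q)$.
2. If $q/n^{d/(d+1)}\to\infty$, then after $o(q)$ links are deleted, the feasible set and the solutions converge to those of continuum MVU.

The first statement survives the deletion used in the second, so the threshold is sharp for the pruned program. Recovery extends to curved data, such as a Swiss roll with holes, when the links are given a small slack and $q\gg n^{1/3}$.

Other methods handle nonconvex domains, but with more information about how the pieces fit together. Hessian eigenmaps (Donoho and Grimes, 2003) use overlapping neighborhoods. Guarantees for patch registration use points shared between patches (Gortler et al., 2013; Chaudhury et al., 2015). The SDP of Javanmard and Montanari (2013) has two-sided constraints on all nearby pairs. Here the rigidity comes from the link rule itself. Extreme points lie very close to the walls between clusters, so links run almost along the walls and pull against one another.

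Sections 2 and 3 give notation and background. Section 4 states the results and proves them in four steps. Section 5 treats three examples, and Section 6 concludes.

## 2. Notation

We fix $d\ge2$ and a separable, infinite-dimensional Hilbert space $\mathbb H$. An *isometry* is a map $x\mapsto Qx+b$ on $\mathbb R^d$ with $Q^\top Q=I$. The closed ball of radius $r$ about $x$ is $B(x,r)$.

The set $\Omega\subset\mathbb R^d$ is bounded, open and connected, with Lipschitz boundary. Its path metric $d_\Omega$ extends to $\bar\Omega$ and is at most a constant times the Euclidean distance. A map $g:\bar\Omega\to\mathbb H$ is *short* if $\|g(x)-g(x')\|\le d_\Omega(x,x')$. We write $\bar x$ for a point of $\bar\Omega$ nearest to $x$.

The function $\varphi$ is continuous and positive on $\mathbb R^d$, with $\int_\Omega\varphi=1$. Constants $c,C$, and those in $O(\cdot)$, depend neither on $n$ nor on the feasible point considered. "With high probability" (w.h.p.) means with probability tending to one.

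## 3. Background

The large-sample limit of MVU is *continuum MVU*: maximize the variance of $g$ under $\varphi$ over short maps $g$ (Arias-Castro and Pelletier, 2013). We allow values in $\mathbb H$, since the SDP has no rank constraint.

Algorithm 1 describes SFU. Its input consists of clusters $\mathcal C_\ell$, coordinates $\tilde x_i\in\mathbb R^d$ within each cluster, and distances $d_{ij}$. The original program has slack $\tau=0$. We need $\tau>0$ only for curved data.

> **Alg. 1** SFU
>
> 1. Find the extreme points of $\operatorname{conv}\{\tilde x_i:i\in\mathcal C_\ell\}$ for each $\ell$.
> 2. For each extreme point, find the nearest extreme point among all other clusters. Mutually nearest pairs are the *links*.
> 3. Maximize $\operatorname{trace}(K)$ over centered Gram matrices $K_{ij}=\langle y_i,y_j\rangle$, subject to $\|y_i-y_j\|=\|\tilde x_i-\tilde x_j\|$ within clusters and $\|y_i-y_j\|\le d_{ij}+3\tau$ on links.
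> 4. Return the top $d$ principal components of the $y_i$.

The facially reduced SDP is equivalent to step 3, so our results apply to both forms. The equality constraints say that
$$y_i=f_\ell(\tilde x_i),\qquad i\in\mathcal C_\ell,$$
for isometries $f_\ell$. We denote their linear parts by $Q_\ell$.

A disconnected graph makes the SDP unbounded. As is customary, we solve it on the connected component with the most clusters. We let $\mathcal I$ index the points of that component.

## 4. The large-sample behavior of SFU

### 4.1. Overview of the results

**Clusters.** Let $V_\ell$ be the Voronoi cells of deterministic centers $c_\ell\in\mathbb R^d$. For a fixed $\rho>0$ and a mesh $h=h_n\to0$, we make the following assumption, which is close to the protection condition of Boissonnat et al. (2013).

> **(V)** The centers are $\rho h$-separated, and every point is within $h$ of a center. Every Voronoi vertex has exactly $d+1$ nearest centers. They span a simplex of volume at least $\rho h^d$, and all other centers are farther from the vertex by at least $\rho h$.

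The hexagonal tessellation and its small perturbations are examples. Some such condition is needed, because a square grid can be folded along a grid line.

Two cells are *neighbors* if they meet. Under (V), neighbors share a vertex and a *wall*, that is, a facet containing a $(d-1)$-ball of radius $ch$. Each cell has boundedly many neighbors and vertices.

A *core* cell is one that meets $\bar\Omega$. We use the $q\asymp h^{-d}$ cells that are within two neighbor steps of a core cell, so no cluster is truncated by the boundary. The data $x_i$ form a Poisson process of intensity $n\varphi$ on the union of these cells. We assume throughout that $q\log q=o(n)$.

**Accuracy.** We assume that the input has accuracy $\tau=o(h)$, in the following sense:

- each $x_i$ is within $\tau$ of the cell of its cluster;
- $\|\tilde x_i-x_i\|\le\tau$ after a rigid motion of each cluster, which does not affect the SDP;
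- $|d_{ij}-\|x_i-x_j\||\le\tau$ whenever either distance is at most $10h$.

W.h.p. all clusters have $\asymp nh^d$ points. Then links have length at most $5h$, and linked clusters have centers at most $8h$ apart.

**Links.** The *margin* of a link from $i\in\mathcal C_k$ to $j\in\mathcal C_\ell$ is
$$\langle x_i-x_j,\,c_k-c_\ell\rangle/\|c_k-c_\ell\|.$$
Its natural scale is
$$\delta_0=1/(nh^{d-1}),$$
the thickness of a layer along a wall that holds about one point. A set of links is *admissible* if it contains every link of margin at least $\delta_0$. In particular, the full set of links is admissible.

**Theorem 1** *Let $t\le h$ satisfy $nt^d\to\infty$. Put $\delta=1/(nt^{d-1})$ and assume $\tau\le\delta$. For any admissible set of links, the fraction of the data outside $\mathcal I$ tends to zero in probability. W.h.p., for every feasible configuration there is an isometry $\Phi$ such that*
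$$\max_{i\in\mathcal I}\|y_i-\Phi(x_i)\|\le C\Delta,\qquad \Delta=\frac{\delta+\sqrt{\tau t}}{h^2}+h\log^{2d}q.$$
*The same bound holds for the $d$-dimensional output. In particular, if $\tau=0$, then $t=h$ gives*
$$\Delta\asymp q^{1+1/d}/n+q^{-1/d}\log^{2d}q. \tag{1}$$

**Theorem 2** *Let $q/n^{d/(d+1)}\to\infty$, or equivalently $\delta_0/h^2\to\infty$, and let $\tau\le h^2$. Choose $\gamma\le\delta_0$ with $\gamma/h^2\to\infty$, and delete the links of margin less than $\gamma$. Their expected number is $O(q\gamma/\delta_0)$. For each $\alpha>0$, the following hold w.h.p., with distance measured by $\max_{i\in\mathcal I}\|y_i-g(\bar x_i)\|$:*

1. *every short map is within $\alpha$ of a feasible configuration;*
2. *every feasible configuration is within $\alpha$ of a short map;*
3. *every optimal configuration is within $\alpha$ of a solution of continuum MVU.*

The intuition is that the links on a wall form a hinge with play about $\delta_0$. Wrapping flat Voronoi cells around a cylinder of unit radius opens gaps of size $h^2$ between them. The threshold is $\delta_0\asymp h^2$.

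In Steps I–III we work under the hypotheses of Theorem 1 and put
$$\varepsilon=(\delta+\sqrt{\tau t})/h.$$
Then $\varepsilon\to0$. Since $\Delta=\varepsilon/h+h\log^{2d}q$, we also have $\sqrt\varepsilon\log^dq\le\Delta$.

### 4.2. Links form hinges (Step I)

We first find a pattern of links that holds two bodies together along a hyperplane $H$ through the origin. The proof is a quantitative form of the stress argument of Connelly (1982).

**Lemma 3** *There are $\sigma,\zeta_0>0$ and finitely many pairs $a_i,b_i$ in the unit ball of $H$, with $\|a_i-b_i\|=\sigma$ and $\|b_i-b_j\|\ge10\sigma$ for $i\ne j$, having the following property. Let $a_i',b_i'$ lie within $\beta$ of $H$, with projections within $\zeta_0$ of $a_i,b_i$. If isometries $f,g$ satisfy*
$$\|f(a_i')-g(b_i')\|^2\le\|a_i'-b_i'\|^2+\beta^2\quad\text{for all }i,$$
*then $\|f(x)-g(x)\|\le C\beta(1+\|x\|)$ on $H$.*

**Proof** Let $u_1,\dots,u_{d-1}$ be an orthonormal basis of $H$. For each $k$, take $d$ affinely independent points $b_i$, each with vector $e_i=\sigma u_k$ and weight $\omega_i=1/d$. Take one more point at their barycenter minus $u_k/4$, with $e_i=-\sigma u_k$ and $\omega_i=1$. Choose all these points distinct and in $B(0,1/2)$, choose $\sigma$ small, and set $a_i=b_i+e_i$. Then
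$$\sum\omega_ie_i=0,\qquad \sum\omega_ie_ib_i^\top=\tfrac\sigma4I_H. \tag{2}$$
By affine independence, the linear map $\omega\mapsto\sum\omega_ie_i(1,b_i^\top)$ is onto $\mathbb R^{(d-1)\times d}$. Hence (2) remains solvable, with weights between $c$ and $C$, after a small perturbation of the points. From now on, $a_i,b_i$ denote the projections of $a_i',b_i'$, and $e_i=a_i-b_i$.

Let $Q,R$ be the linear parts of $f,g$. Put $J=f-g$ and $m=\max_i\|J(b_i)\|$. The $b_i$ affinely span $H$, so $\|(Q-R)|_H\|\le Cm$. With $\nu$ a unit normal to $H$, we have
$$f(a_i')-g(b_i')=Qe_i+J(b_i)+s_iQ\nu-s_i'R\nu,\qquad |s_i|,|s_i'|\le\beta.$$
Here $\langle Qe_i,Q\nu\rangle=0$ and $\langle Qe_i,R\nu\rangle=\langle(Q-R)e_i,R\nu\rangle=O(m)$. The hypothesis therefore gives
$$2\langle Qe_i,J(b_i)\rangle+\|J(b_i)\|^2\le C(\beta m+\beta^2).$$
Sum with weights $\omega_i$. By (2), the first terms add up to $\frac\sigma4\sum_k\|(Q-R)u_k\|^2\ge0$. Thus $m^2\le C(\beta m+\beta^2)$, and $m\le C\beta$. ■

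We next show that the link rule produces this pattern. We use the familiar fact that a random polytope has vertices at many scales near a corner (Bárány and Buchta, 1993).

**Lemma 4** *Let $v$ be a vertex all of whose cells are used, and let $k,\ell$ be two of these cells. For each $p'>0$ and all large $n$, there is an event of probability at least $1-p'$, determined by the sample in $B(v,h)$, on which $\mathcal C_k$ and $\mathcal C_\ell$ are linked and the constraints imply*
$$\|f_k(v)-f_\ell(v)\|\le C(p')\,\varepsilon h.$$

**Proof** Put $v=0$, and let $H$ be the bisector of $c_k$ and $c_\ell$. Write $x=(y,z)$, where $y\in H$ and $z$ is the signed distance from $H$, positive toward $c_k$.

By (V), there is $Y_0\in H$ with $20d<\|Y_0\|\le C$ such that $B(sY_0,20ds)$ meets only $V_k$ and $V_\ell$ for $0<s\le ch$. There is also a linear functional $\lambda$ on $H$, with $\|\lambda\|\le C$, such that
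$$\lambda(y)\ge\|y\|-C|z|\quad\text{on }V_k\cup V_\ell. \tag{3}$$
Indeed, the sum $\sum_j\langle x,c_k-c_j\rangle/h$ over the cells at $v$ is at least $c\|x\|$ on $V_k$, and it agrees on $H$ with the corresponding sum for $\ell$.

*One scale.* Let $\zeta$ be a small constant. Suppose that $t'\le\zeta h$ and that $\delta'=1/(n(t')^{d-1})$ satisfies $\tau\le\zeta\delta'$ and $\delta'\le\zeta t'$. We use the coordinates $Y=y/t'$ and $Z=z/\delta'$. Put
$$\Gamma(Y)=A-\lambda(Y)+\frac{\|Y-Y_0\|^2}{40d},$$
where the constant $A$ makes $\Gamma\ge2$ on $B(Y_0,10d)\cap H$. Let $g_1,\dots,g_d$ be the vertices of a regular simplex in $H$ with center $0$ and inradius $10$.

The *upper targets* are the points of the graph of $\Gamma$ over $Y_0+a_i$ and $Y_0+g_j$. The *lower targets* are the points of the graph of $-\Gamma$ over $Y_0+b_i$ and $Y_0+g_j$. Let $W=\{\|Y\|\le R,\ |Z|\le R\}$, where $R$ is a large constant chosen before $\zeta$. Consider two events:

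- $\mathcal A$: the box $W$ contains exactly one sample point within $\zeta$ of each target, in the coordinates $(Y,Z)$, and no other sample point;
- $\mathcal D$: each of the two balls $B((t'Y_0,\pm10t'),t')$ contains a sample point.

The box and the target neighborhoods have volume $\asymp1/n$, so $\mathbb P(\mathcal A)\ge p_0$ for a constant $p_0>0$. Assume that both events occur. The upper target points belong to $\mathcal C_k$ and the lower ones to $\mathcal C_\ell$. We make three claims.

First, *the target points are extreme.* For an upper target over $Y_*$, let
$$\psi(Y,Z)=Z-\Gamma(Y_*)-\nabla\Gamma(Y_*)\cdot(Y-Y_*).$$
This affine function vanishes at that target and is at least $c$ at the other upper targets. Every $\tilde x_i$ in $\mathcal C_k$ has $Z\ge-1$, and by (3) it has $\lambda(Y)\ge\|Y\|-C\zeta(|Z|+1)$. The quadratic part of $\Gamma$ has gradient of norm at most $1/2$ at $Y_*$. Hence $\psi\ge(\|Y\|+|Z|)/2-C$ on the whole cluster. For large $R$, this is at least $1$ at the points sampled outside $W$. The chosen target point is therefore the unique minimizer of $\psi$ in its cluster. The lower targets are treated in the same way.

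Second, *no other point of the two clusters with $\|Y-Y_0\|\le2$ and $|z|\le t'$ is extreme.* Such a point was sampled outside $W$. If it is in $\mathcal C_k$, then it has $Z\ge R-1$, so it is higher than the $d$ target points over the $Y_0+g_j$. Consider the ray from the upper point of $\mathcal D$ through this point. Until it reaches $H$, the ray stays in $\|Y-Y_0\|\le3$. It therefore crosses the simplex of those $d$ target points after passing the given point, which is thus not extreme. The case of $\mathcal C_\ell$ is symmetric.

Third, *the points over $Y_0+a_i$ and $Y_0+b_i$ are linked.* Their distance is $(\sigma+O(\zeta))t'$. By the second claim, every competing extreme point is at distance at least $2\sigma t'$. The margin is at least $\delta'\ge\delta_0$, so the link is kept.

Each of these links imposes $\|y_i-y_j\|^2\le\|\tilde x_i-\tilde x_j\|^2+C\tau t'$. We apply Lemma 3 with origin $t'Y_0$ and unit of length $t'$, and obtain
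$$\|f_k(0)-f_\ell(0)\|\le C(\delta'+\sqrt{\tau t'}). \tag{4}$$

*Many scales.* Take $t'=t/L^j$ for $j=1,\dots,J$, where $L$ is a large constant. For large $n$, all these scales satisfy the conditions above. The target neighborhoods have $\|Y\|\ge1$ and $|Z|\ge1$. Hence, for $L>R$, those of one scale avoid the boxes of all other scales. Any two boxes overlap in volume at most $C/(nL)$.

Remove the overlaps from the boxes. The resulting versions of $\mathcal A$ are independent, and each has probability at least $p_0$. So $\mathcal A\cap\mathcal D$ occurs at some scale, except with probability at most
$$(1-p_0)^J+CJ^2/L+2J\exp(-cnt^dL^{-Jd}).$$
Choose $J$, then $L$, then $n$, to make this less than $p'$. The right side of (4) is at most $C(p')\varepsilon h$ at every scale. ■

### 4.3. Avoiding the defective hinges (Step II)

Call a core cell *good* if the event of Lemma 4 occurs for every pair of cells at every vertex of the cell or of its neighbors. The other core cells are *bad*. Goodness depends only on the sample within $4h$ of the center. So, for any prescribed $p>0$, we can choose $p'$ such that
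$$\mathbb P(\text{all cells of }S\text{ are bad})\le p^{|S|}\quad\text{for every set }S. \tag{5}$$

Given $M\ge1$, call a core cell *clear* if its distance from each connected component $S$ of bad cells exceeds $M|S|h$. A *clear point* is a point $x\in\bar\Omega$ together with a clear cell $\ell$ containing it. For a clear point we write $f(x)=f_\ell(x)$ and $Q(x)=Q_\ell$.

The next lemma uses detours of the kind found in Antal and Pisztora (1996). We also need the following case of Timár (2013, Lemma 2). Let $G$ be a graph whose cycle space is generated by triangles, let $S$ be a connected set of vertices, and let $D$ be a component of $G-S$. Then the vertices of $D$ adjacent to $S$ form a connected set.

**Lemma 5** *Let $r,\eta>0$. There is $M$ such that, for all sufficiently small $p$, the following hold w.h.p.*

1. *Every chain of non-clear core cells, with consecutive centers at most $20h$ apart, has diameter at most $\Lambda=Ch\log q$.*
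2. *Let $T\subset\bar\Omega$ be compact and convex, and suppose it contains a ball of radius $r$. The cells of any two clear points $x,x'\in T$ are joined by a path of distinct good cells $\ell_0,\dots,\ell_N$, with points $z_0=x$, $z_i\in T\cap V_{\ell_{i-1}}\cap V_{\ell_i}$ and $z_{N+1}=x'$, such that*
$$N\le C/h,\qquad\sum\|z_{i+1}-z_i\|\le\|x-x'\|+\eta,\qquad\sum\operatorname{dist}(z_i,[x,x'])\le C. \tag{6}$$

**Proof** Let $\eta'$ be small in terms of $M$ and $\eta$. At most $C^s$ connected sets of $s$ cells contain a given cell. We first show that w.h.p.:

(a) every connected set of $s\ge\log q$ cells contains at most $\eta's$ bad cells;

(b) the bad components that meet any one segment in $\bar\Omega$ satisfy $\sum|S|^2\le\eta'/h$.

By (5), statement (a) fails with probability at most $q\sum_{s\ge\log q}(2Cp^{\eta'})^s$, which tends to zero for small $p$. In particular, all bad components have fewer than $\log q$ cells.

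For (b), fix two core cells. At most $C/h$ cells meet a segment between them. Let $X$ be the sum of $|S|^2$ over the bad components of size at most $\log q$ that contain one of these cells. Expand
$$e^{X/\log q}=\prod_S\bigl(1+(e^{|S|^2/\log q}-1)\bigr)$$
and apply (5) to each family of disjoint sets. Since $e^{s^2/\log q}-1\le s^2e^s/\log q$ for $s\le\log q$, we get
$$\mathbb Ee^{X/\log q}\le\exp\Bigl(\frac{C}{h\log q}\sum_{s\ge1}(Cp)^ss^2e^s\Bigr)\le\exp\Bigl(\frac{\eta'}{2h\log q}\Bigr).$$
Markov's inequality and a union bound over $q^2$ pairs prove (b).

For item 1, take two cells of the chain. Each cell of the chain is within $M|S|h$ of some bad component $S$. Erasing loops gives distinct components $S_1,\dots,S_j$ leading from the first cell to the second, with successive gaps at most $CM(|S_i|+|S_{i+1}|)h$. Let $s=\sum|S_i|$. Filling the gaps with cells gives a connected set of at most $CMs$ cells, of which at least $s$ are bad. By (a), $s<\log q$. The two cells are therefore within $CMh\log q$ of each other.

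For item 2, let $G$ be the intersection graph of the nonempty sets $V_\ell\cap T$. By the nerve theorem for finite closed convex covers, their nerve is contractible. Hence triangles generate the cycle space of $G$.

Let $S$ be a component of the bad cells in $G$. It lies in a ball of radius $2|S|h$ whose center is more than $M|S|h$ from $x$ and from $x'$. Seen from either point, this ball hides only a cone of half-angle $O(1/M)$. If $M$ is large in terms of $r$, the two cones cannot cover the ball of radius $r$ in $T$. So some point of $T$ is joined to both $x$ and $x'$ by segments avoiding $S$. Thus the cells of $x$ and $x'$ lie in the same component $D$ of $G-S$.

Now follow the cells along $[x,x']$. On reaching such a component $S$, consider the cell just before it and the cell just after the last visit to it. Both lie in $D$. By Timár's lemma, they are joined through cells of $D$ adjacent to $S$. These cells are good, there are at most $C|S|$ of them, and they lie within $C|S|h$ of the segment. Take this detour and continue.

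The detours add at most $C\sum|S|$, $Ch\sum|S|$ and $Ch\sum|S|^2$ to the three quantities in (6). So (b) gives (6). Erasing loops increases none of these quantities. ■

By item 1, every ball of radius $\Lambda$ in $\Omega$ contains a clear point. Next, $\Omega$ is connected and satisfies an interior cone condition. Hence, for each $\alpha>0$, there are $r>0$ and a finite set $\mathcal Z\subset\Omega$ with the following property.

> **(G)** Each $x\in\bar\Omega$ has some $z\in\mathcal Z$ with $\|x-z\|\le\alpha$ and $\operatorname{conv}(\{x\}\cup B(z,r))\subset\bar\Omega$. Any $z,z'\in\mathcal Z$ are joined by a polygonal path of length at most $d_\Omega(z,z')+\alpha$ whose closed $r$-neighborhood lies in $\Omega$.

Until Step IV we take $\alpha=\eta=1$. By (G), any two clear points are connected by boundedly many applications of Lemma 5(2). So all clear cells lie in one component of the cluster graph.

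Any cell within two neighbor steps of a clear cell is joined to it by at most two links. Consider a path of linked clusters that avoids all such cells. Replacing each of its cells by a core cell within two steps gives a chain as in Lemma 5(1). The path therefore stays among $C\log^dq$ cells.

It follows that every other component has at most $C\log^dq$ clusters, so the component of the clear cells is the largest. It also follows that each $i\in\mathcal I$ has a clear point $x$ with
$$\|x_i-x\|+\|y_i-f(x)\|\le Ch\log^dq. \tag{7}$$

Finally, a given core cell fails to be clear with probability at most $\sum_sC(Ms)^d(Cp)^s$. This tends to zero with $p$, and only $o(q)$ of the cells used are not core cells. This proves the first assertion of Theorem 1.

### 4.4. From hinges to rigidity (Step III)

A simple tessellation has at most one continuous piecewise affine lifting, up to scaling and affine functions; see Aurenhammer (1987). We begin with a stable local form of this fact.

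**Lemma 6** *For each good cell $\ell$ of the largest component there is $w_\ell\in\mathbb H$ such that, for all neighbors $k$,*
$$Q_k-Q_\ell=w_\ell(c_k-c_\ell)^\top/h+O(\varepsilon),\qquad\|w_\ell\|^2+\|Q_\ell^\top w_\ell\|\le C\varepsilon.$$
*If $k$ is also good, then $\|w_k-w_\ell\|\le C\varepsilon$.*

**Proof** Let $j,k$ be neighboring cells, chosen among $\ell$ and its neighbors. The affine map $f_j-f_k$ is $O(\varepsilon h)$ at the vertices of their wall, and hence on the wall. The wall is orthogonal to $c_j-c_k$, so
$$Q_j-Q_k=w_{jk}(c_j-c_k)^\top/h+O(\varepsilon)$$
for a bounded vector $w_{jk}=w_{kj}$.

Suppose that $j,k,\ell$ share a vertex. Put $a=(c_j-c_\ell)/h$ and $b=(c_k-c_\ell)/h$. By (V), these vectors are uniformly linearly independent. Summing around the three walls gives
$$(w_{j\ell}-w_{jk})a^\top-(w_{k\ell}-w_{jk})b^\top=O(\varepsilon), \tag{8}$$
so the three vectors agree up to $O(\varepsilon)$. The walls of $V_\ell$ are connected through shared vertices. Thus one vector $w_\ell$ serves for all of them, and the last assertion follows.

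Put $u=Q_\ell^\top w_\ell+\frac12\|w_\ell\|^2a$. The identity $Q_j^\top Q_j=I$ gives $ua^\top+au^\top=O(\varepsilon)$, so $u=O(\varepsilon)$. The same holds with $b$ in place of $a$. Subtracting gives $\|w_\ell\|^2=O(\varepsilon)$, and then $Q_\ell^\top w_\ell=O(\varepsilon)$. ■

Adding angles of size $\sqrt\varepsilon$ across $1/h$ cells would give the error $\sqrt\varepsilon/h$, which is too large to reach the threshold. However, the bending allowed by Lemma 6 is the same in all directions, as on a sphere. We now show that a flat metric does not let such bending accumulate.

**Proof of Theorem 1** Fix a ball $B\subset\bar\Omega$ of radius $r$, and a compact convex set $T$ with $B\subset T\subset\bar\Omega$. Let $x,x'\in T$ be clear points, and take the path of Lemma 5. Each wall contributes a jump of size $O(\varepsilon h)$, so
$$f(x')-f(x)=\sum_{i=0}^NQ_{\ell_i}(z_{i+1}-z_i)+O(\varepsilon). \tag{9}$$

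*Transverse directions.* Let $\xi\perp x'-x$ be a unit vector, and put $m_i=\langle c_{\ell_i}-x,\xi\rangle/h$. Then $|m_0|,|m_N|\le1$, and $\sum|m_i|\le C/h$ by (6). Lemma 6 and summation by parts give
$$(Q(x')-Q(x))\xi=\sum_{i=1}^Nw_{\ell_{i-1}}(m_i-m_{i-1})+O(\varepsilon/h)=O(\sqrt\varepsilon+\varepsilon/h)=O(\Delta). \tag{10}$$

*One remaining mode.* Choose clear points $o_0,o_1,o_2\in B$ that span a triangle of area at least $c$, with $o_0$ within $\Lambda$ of the center of $B$. Put $Q_*=Q(o_0)$. By (10) and the argument of (8), there is a bounded $w\in\mathbb H$ such that
$$Q(x)=Q_*+w(x-o_0)^\top+O(\Delta) \tag{11}$$
holds at these three points.

Now let $x$ be any clear point of $T$. By (10), equation (11) holds on each of the hyperplanes $(x-o_a)^\perp$. One of the triangles $xo_ao_b$ has area at least $c/3$, so two of these hyperplanes meet at an angle bounded below. Hence (11) holds at $x$.

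On a path of Lemma 5, each cell is within $C\log^dq$ steps of a clear cell of the path, by item 1. Each step changes $Q$ by $O(\sqrt\varepsilon)$. Thus every cell of the path satisfies
$$Q_{\ell_i}=Q_*+w(z_i-o_0)^\top+O(\Delta). \tag{12}$$

*The remaining mode is small.* We claim that $\|w\|\le C\Delta$. We may assume $\Delta\le1$. Put
$$\mu=\|w\|+\Delta,\qquad u(x)=Q_*^\top f(x)-x,\qquad A_i=Q_*^\top(Q_{\ell_i}-Q_*).$$
By (9) and (12),
$$u(x')-u(x)=\sum A_i(z_{i+1}-z_i)+O(\varepsilon)=O(\mu).$$

Suppose that $v=x'-x$ has length at least $r/2$, and write $z_i=x+s_iv+z_i^\perp$ with $z_i^\perp\perp v$. Lemma 6 gives
$$A_i-A_{i-1}=O(\varepsilon+\mu\sqrt\varepsilon)=O(\mu\Delta).$$
Also $z_0^\perp=z_{N+1}^\perp=0$ and $\sum\|z_i^\perp\|\le C$. Summation by parts therefore gives $\sum A_i(z_{i+1}^\perp-z_i^\perp)=O(\mu\Delta)$.

For the part along $v$, we use that $Q_*$ and $Q_{\ell_i}$ are isometries:
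$$v^\top A_iv=-\tfrac12\|(Q_{\ell_i}-Q_*)v\|^2=-\tfrac12\|w\|^2\langle x+s_iv-o_0,v\rangle^2+O(\mu\Delta).$$
The $s_i$ run from $0$ to $1$ in steps of size $O(h)$, with bounded total variation. Since $\varepsilon\le\Delta^2$, we conclude that
$$\langle u(x')-u(x),\,x'-x\rangle=-\tfrac12\|w\|^2\int_0^1\langle x+sv-o_0,v\rangle^2\,ds+O(\mu\Delta). \tag{13}$$

Take clear points $b_1,\dots,b_4$ within $\Lambda$ of the successive vertices of a square of side $r$ centered at $o_0$. Add (13) over the four sides, and subtract it over the two diagonals. Each integral equals $\|v\|^4/12+O(\Lambda)$, so the right side is $r^4\|w\|^2/6+O(\mu\Delta)$. The left side is identically
$$\langle u(b_1)-u(b_2)+u(b_3)-u(b_4),\ b_1-b_2+b_3-b_4\rangle=O(\mu\Lambda).$$
Hence $\|w\|^2\le C(\|w\|+\Delta)\Delta$, which proves the claim.

*Conclusion.* By (9) and (12), the isometries of any two clear cells meeting $T$ differ by $O(\Delta)$ on $\Omega$. By (G), the same holds for any two clear cells. Let $\Phi$ be one of these isometries. Then (7) gives the bound on the $y_i$.

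After centering, we have $y_i=Qx_i+O(\Delta)$ for a linear isometry $Q$. Let $P$ project onto the top $d$ principal directions. Then
$$\sum_{i\in\mathcal I}\|(I-P)y_i\|^2\le\sum_{i\in\mathcal I}\|(I-QQ^\top)y_i\|^2\le C|\mathcal I|\Delta^2.$$
The covariance of the $x_i$ is bounded below, so $\|(I-P)Q\|\le C\Delta$. Thus $PQ$ is within $C\Delta$ of a linear isometry onto the range of $P$. This gives the bound for the output. ■

### 4.5. Bending above the threshold (Step IV)

To construct feasible points, we place the clusters tangent to a bent copy of $\Omega$ and slide them slightly together.

**Lemma 7** *Let $F$ be a smooth map from a fixed neighborhood of $\bar\Omega$ to a Euclidean space, with $DF^\top DF=I$ and $\|D^2F\|\le\kappa$, where $\kappa h\le c$. There is a constant $C_0$ such that, if all links have margin at least $C_0\kappa h^2$, then some feasible configuration satisfies $\|y_i-F(x_i)\|\le C\kappa h+\tau$.*

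**Proof** Translate $F$ so that it vanishes at a point of $\Omega$. Put $\gamma'=C_0\kappa h^2$ and $s=\gamma'/(8h)\le1$, and define
$$f_\ell(x)=(1-s)F(c_\ell)+DF(c_\ell)(x-c_\ell).$$
The points $y_i=f_\ell(\tilde x_i)$ satisfy the equality constraints and the stated bound.

Consider a link from $i\in\mathcal C_k$ to $j\in\mathcal C_\ell$. Put $e=x_i-x_j$, $a=c_k-c_\ell$ and $Q=DF(c_k)$. Then $f_k(x_i)-f_\ell(x_j)=Q(e-sa)+b$, where
$$b=(1-s)\bigl(F(c_k)-F(c_\ell)-Qa\bigr)+(Q-DF(c_\ell))(x_j-c_\ell)=O(\kappa h^2).$$
The metric $DF^\top DF$ is constant, so its Christoffel symbols vanish; that is, $DF^\top D^2F=0$. Integrating along a segment gives
$$Q^\top(DF(x)-Q)=O(\kappa^2\|x-c_k\|^2). \tag{14}$$
Therefore $Q^\top b=O(\kappa^2h^3)$. Using $\langle e,a\rangle\ge\gamma'\|a\|$ and $\rho\gamma'/8\le s\|a\|\le\gamma'$, we get
$$\|f_k(x_i)-f_\ell(x_j)\|^2\le\|e\|^2-\rho(\gamma')^2/8+C\kappa^2h^4.$$
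For large $C_0$, this is at most $\|e\|^2$. Hence $\|y_i-y_j\|\le\|e\|+2\tau\le d_{ij}+3\tau$. ■

We shall use the theorem of Nash (1956) that a compact smooth Riemannian manifold has a smooth isometric embedding in an arbitrarily small ball of some Euclidean space.

**Proof of Theorem 2** The links form a matching, and the endpoints of a deleted link lie within $C\gamma$ of a wall. The expected number of such points is $O(nqh^{d-1}\gamma)=O(q\gamma/\delta_0)$.

For item 1, let $g$ be short. Its image is compact, so after a projection that moves it very little, we may assume that its range is finite-dimensional. The Lipschitz charts of $\partial\Omega$ and a partition of unity give a smooth vector field $X$ such that $x+sX(x)\in\Omega$ for all $x\in\bar\Omega$ and all small $s>0$. The map $g(x+sX(x))$ is locally $(1+Cs)$-Lipschitz near $\bar\Omega$. Mollifying and rescaling it gives a smooth map $g_1$, close to $g$, with $Dg_1^\top Dg_1\prec I$ near $\bar\Omega$.

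Extend the metric $I-Dg_1^\top Dg_1$ from a neighborhood of $\bar\Omega$ to a large torus. Let $g_2$ be a Nash embedding of this torus in a small ball about the origin. Then $F=(g_1,g_2)$ is close to $g$ and satisfies $DF^\top DF=I$. Since $\gamma/h^2\to\infty$, Lemma 7 applies for large $n$. Short maps form a compact set modulo isometries of $\mathbb H$, so finitely many maps $F$ suffice for all $g$.

For item 2, Steps I and II apply with $t=h$. Fix $\alpha'>0$ and take the paths of (G) for this tolerance. Choose $\eta$ so that $\eta$ times their total number of segments is at most $\alpha'$. By (6) and (9), clear points $x,x'$ in a common set $T$ satisfy
$$\|f(x)-f(x')\|\le\|x-x'\|+\eta+C\varepsilon.$$
Move the corners of the paths to nearby clear points, add these inequalities, and use (7). W.h.p., every feasible configuration then satisfies
$$\|y_i-y_j\|\le d_\Omega(\bar x_i,\bar x_j)+C\alpha'\quad\text{for all }i,j\in\mathcal I, \tag{15}$$
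with $C$ independent of $\alpha'$.

Consider any sequence of configurations satisfying (15) with $\alpha'\to0$, whose points $\bar x_i$ become dense. Evaluate them at the sample points nearest to a fixed countable dense set. Along a subsequence, all pairwise distances converge. The limits are distances in Hilbert space, and they define a short map $g$. On a finite net, convergence of distances implies convergence up to isometries of $\mathbb H$. By (15), this convergence is uniform over all the points. This proves item 2.

For item 3, the empirical measure of the $\bar x_i$ converges weakly to $\varphi\,dx$ on $\Omega$. The functions $\|g(x)-g(x')\|^2$, for $g$ short, are uniformly bounded and equicontinuous. So empirical variances converge uniformly over short maps. By items 1 and 2, an optimal configuration is close to a short map of nearly maximal variance. By compactness, such a map is close to a maximizer. ■

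Lemma 7 also shows that the first term in (1) cannot be improved in Theorem 1.

**Corollary 8** *Let $\tau=0$, fix $\theta\in(0,1]$, and delete the links of margin less than $\theta\delta_0$. W.h.p., some feasible configuration is at uniform distance at least $c\min\{1,q^{1+1/d}/n\}$ from every isometric copy of the data. Hence the feasible set collapses to the true configuration if and only if $q=o(n^{d/(d+1)})$.*

**Proof** Write $x=(s,x')$ with $s\in\mathbb R$. Apply Lemma 7 to the cylinder
$$F(x)=\bigl(\kappa^{-1}\sin\kappa s,\ \kappa^{-1}(1-\cos\kappa s),\ x'\bigr),\qquad\kappa=c\min\{1,\theta\delta_0/h^2\}.$$
The second coordinate of $y_i$ is $\kappa\bigl(s_i^2/2+O(\kappa^2+h)\bigr)$. The sample becomes dense in a ball, on which $s^2/2$ has positive distance from the affine functions. This gives the lower bound, and Theorem 1 gives the converse. ■

## 5. Examples

### 5.1. A half annulus

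Let $\Omega$ be the upper half of the planar annulus $1<\|x\|<1.1$, with uniform density. The identity has variance less than $0.66$. The polar angle is a short map with variance $\pi^2/12>0.82$. So continuum MVU does not recover $\Omega$. Projection cannot repair this, since a short map with an isometric projection is itself an isometry.

Unmodified SFU recovers $\Omega$ whenever $q\to\infty$ and $q=o(n^{2/3})$. For $q\asymp\sqrt n$, its error is $O(n^{-1/4}\log^4n)$. The pruned program of Corollary 8 also succeeds in this range, and it fails when $q\gg n^{2/3}$. Thus a finer clustering can destroy consistency.

### 5.2. Swiss rolls with holes

Let $F$ be a smooth isometric embedding of a neighborhood of $\bar\Omega$. We observe the points $F(x_i)$ and assign each one to the nearest exemplar $F(c_\ell)$. We flatten each cluster by principal component analysis, and we let $d_{ij}$ be the ambient distances.

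**Corollary 9** *Let $n^{1/3}\ll q\ll n^{d/(d+1)}$, and let $\tau=C_1h^3$ with $C_1$ a sufficiently large constant. Then, in probability, the output of Algorithm 1 converges uniformly on $\mathcal I$ to the $x_i$, up to a rigid motion.*

**Proof** We first check that the input has accuracy $O(h^3)$. Chords of length $O(h)$ differ from the corresponding arcs by $O(h^3)$. So a point $x$ assigned to $\ell$ satisfies $\|x-c_\ell\|^2\le\|x-c_k\|^2+Ch^4$ for all $k$. Moving it a fraction $Ch^2$ of the way to $c_\ell$ puts it in $V_\ell$.

Let $Q=DF(c_\ell)$, and let $P$ project onto the principal $d$-plane of the cluster. W.h.p., in every cluster the $x_i$ have covariance at least $ch^2I$. The last argument in the proof of Theorem 1 shows that the ranges of $P$ and $Q$ make an angle $O(h)$. With (14), this gives $P\,DF=PQ+O(h^2)$ near the cell. Also $PQ$ is within $O(h^2)$ of an isometry. Hence the flattened coordinates have error $O(h^3)$.

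The assumptions on $q$ allow us to choose $\delta$ with
$$\max\{h^3,\delta_0\}\ll\delta\ll\min\{h^2,n^{-1/d}\}.$$
The corresponding $t$ satisfies $t=o(h)$ and $nt^d\to\infty$. Theorem 1 applies with $\Delta=O(\delta/h^2+\sqrt{t/h}+h\log^{2d}q)$, which tends to zero. ■

For comparison, the Swiss roll of Alipanahi et al. (2012) has $n=15{,}000$ and $q=82$. There $n^{1/3}\approx25$ and $n^{2/3}\approx608$.

### 5.3. Clusters from $k$-means

For $k$-means clusters, the failure above the threshold needs no deletion. We use the separation property of Telgarsky and Vattani (2010). Let $\tau=0$, and suppose that no move of a single point lowers the $k$-means cost. Suppose also that the centroids $c_\ell$ are $\rho h$-separated, that the clusters have radius at most $h$ and sizes $2\le n_\ell\le Cnh^d$, and that the links have length at most $5h$.

For $x$ in cluster $k$ and $\ell\ne k$, local optimality gives $\frac{n_\ell}{n_\ell+1}\|x-c_\ell\|^2\ge\|x-c_k\|^2$. Hence
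$$\|x-c_\ell\|^2-\|x-c_k\|^2\ge\frac{\|c_k-c_\ell\|^2}{4(n_\ell+1)}.$$
Every link therefore has margin at least $c\delta_0$. The proof of Lemma 7 uses only these bounds, so item 1 of Theorem 2 holds with all links present. On the half annulus, the optimal variance then exceeds the true variance by a constant whenever $q\gg n^{2/3}$.

## 6. Conclusions

The rigid clusters of SFU were introduced to save computation, but they also change what is estimated. With $q=o(n^{d/(d+1)})$ clusters, the extreme-point links determine every connected Lipschitz domain, including those that MVU distorts. Above this threshold, deleting $o(q)$ links restores the MVU limit.

Our recovery theorem assumes complete, nondegenerate cells whose centers do not depend on the sample. It does not cover exemplars chosen from the same data by affinity propagation. We also leave open whether, for fixed centers, the rare links of very small margin keep the unpruned program rigid somewhat beyond $n^{d/(d+1)}$.
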